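\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title[Sharp rates of two-layer networks for obstacle problems]
{Sharp convergence rates of two-layer neural networks for obstacle problems in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast two-layer neural networks can converge to the solution of the classical obstacle problem in $\R^d$ with smooth, nondegenerate data. If the free boundary is regular, the best $H^1$ error with $N$ neurons is of exact order $N^{-3/(2(d-1))}$. The lower bound holds for every activation function and unrestricted weights, and the penalty method of Zhao, Hao and Hu attains it with $\mathrm{ReLU}^2$ neurons. The rate $N^{-1/2}$ is therefore attainable if and only if $d\le4$. When singular points are allowed, the same lower bound holds for generic data, and for $d\ge3$ the lower bound $cN^{-3/(d-2)}$ holds whenever the obstacle is active. The proofs also give the exact order of two-layer approximation of any piecewise smooth function with a jump, in the function or in a derivative, across a closed hypersurface.
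\end{abstract}

\maketitle

\section{Introduction}
In the classical obstacle problem one minimizes the Dirichlet energy among functions lying above a given obstacle. The minimizer agrees with the obstacle on a set which is not known in advance, and its second derivatives jump across the boundary of that set. The problem describes membranes and porous media in low dimensions. It also describes optimal stopping, where the dimension can be large.

Neural networks are attractive here because their approximation rates need not deteriorate with the dimension. Zhao, Hao and Hu \cite{ZHH} proposed two schemes based on two-layer networks. The first lifts the network above the obstacle by a constant, and the second uses a penalty; see \cite{AHKLS,HN} for later schemes. Working in dimensions one and two, they bounded the $H^1$ approximation error with $N$ neurons by $N^{-1/2}$ times the Barron norm $\int(1+|\xi|)^2|\hat u|\dif\xi$ of the solution, or of the penalized solution. They pointed out that this rate might not be optimal. There is a further difficulty: a function with finite Barron norm is $C^2$, and the solution of an obstacle problem generally is not. This leaves the following questions:
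\begin{itemize}
\item What is the best rate at which two-layer networks can approximate the solution, and is it independent of the dimension?
\item Do the two schemes achieve this rate?
\end{itemize}

We answer these questions for smooth, nondegenerate data in every dimension $d\ge2$. For \emph{each} problem with a regular free boundary, the best $H^1$ error lies between two constant multiples of
\begin{equation}\label{rate}
N^{-\frac{3}{2(d-1)}} .
\end{equation}
The lower bound (Theorem \ref{thm:lowobs}) allows arbitrary weights and a different activation in every neuron. The penalty scheme attains \eqref{rate} with the usual activations (Theorem \ref{thm:m2}). With the sigmoid, the lifting scheme attains it up to an arbitrarily small loss in the exponent (Theorem \ref{thm:m1}). For free boundaries with singular points, both schemes attain \eqref{rate} with a specially chosen activation, and the lower bound remains true for generic data. Finally, for $d\ge3$, no problem with an active obstacle admits a rate better than $N^{-3/(d-2)}$. Thus the free boundary always brings back the curse of dimensionality, however smooth the data are.

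The exponent $s/(d-1)$ is known for the worst case of approximation by ridge functions over a Sobolev ball of order $s$ \cite{Ma}, and the corresponding exponent for $\mathrm{ReLU}^r$ networks is $s/d$ \cite{MSX}. Such results give no lower bound for a given function. The closest lower bounds for individual functions that we know rely on radial symmetry. See Oskolkov \cite{Os} and Konovalov, Leviatan and Maiorov \cite{KLM}, and the depth separations of Eldan and Shamir \cite{ES} and Safran and Shamir \cite{SS}. Ridgelet approximation of singularities across hyperplanes and spheres was studied by Cand\`es \cite{Can}. Piecewise smooth functions were treated with deep networks in \cite{PV}, and the failure of Barron regularity for linear boundary value problems is studied in \cite{Wo}.

As in \cite{ES}, we use the fact that the spectrum of a two-layer network lies on $N$ lines. The main new tool is a bounded convolution operator with a kernel of \emph{small support} which annihilates the network and keeps most high frequencies. It makes the lower bound local, so that one curved piece of the free boundary suffices. A two-point maximum argument then shows that every free boundary has a piece which is curved in at least $(d-2)/2$ directions.

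Section 2 describes the model and the two schemes. Lower bounds are proved in Section 3 and upper bounds in Section 4. The schemes are analyzed in Section 5, and Section 6 contains examples.

\section{The model and neural networks}
\subsection{The classical obstacle problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain, and let $f,\phi\in C^\infty(\overline\Omega)$ with $\phi<0$ on $\p\Omega$. The solution $u$ minimizes
\[
J(v)=\int_\Omega\Big(\frac12|\nabla v|^2-fv\Big)\dif x
\qquad\text{over }\{v\in H^1_0(\Omega):v\ge\phi\}.
\]
We write $w=u-\phi$ and $h=-\Delta\phi-f$. The contact set is $I=\{w=0\}$ and the free boundary is $\Gamma=\p I$. Throughout the paper we assume
\begin{equation}\label{H}
h>0\ \text{ on } I,\qquad I\text{ has nonempty interior}.
\end{equation}
The first condition is the usual nondegeneracy assumption. Given the first, the second says that the obstacle is active, since otherwise $-\Delta u=f$ in all of $\Omega$. We have $\Delta w=h\mathbf 1_{\{w>0\}}$ and $\mu:=-\Delta u-f=h\mathbf 1_I$. Expanding the energy gives
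\begin{equation}\label{energy}
J(v)-J(u)=\frac12\|\nabla(v-u)\|_{L^2}^2+\int_\Omega\mu\,(v-u)\dif x,\qquad v\in H^1_0(\Omega).
\end{equation}

We shall use the following classical results.

\begin{lem}[\cite{C77,C81,C98,FGS,Fr,KN}]\label{lem:reg}
Under \eqref{H} the following hold.
\begin{itemize}
\item[(i)] $u\in C^{1,1}(\overline\Omega)$, and $u$ is smooth in $\overline\Omega\setminus\Gamma$.
\item[(ii)] $|\{\dist(\cdot,\Gamma)<\delta\}|+|\{0<w<\delta^2\}|\le C\delta$ for small $\delta>0$.
\item[(iii)] Call $x\in\Gamma$ \emph{regular} if $I$ has positive upper density at $x$. Near a regular point, $\Gamma$ is a smooth hypersurface, $I$ is one of its sides, and $w$ is smooth up to $\Gamma$ from the other side.
\item[(iv)] The other points of $\Gamma$ are called \emph{singular}. At such a point $w(x+z)=q_x(z)+o(|z|^2)$, where $q_x\ge0$ is a quadratic form with $\Delta q_x=h(x)$. On the singular set, $q_x$ is continuous in $x$ and the remainder is uniform in $x$.
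\end{itemize}
\end{lem}

We call $\Gamma$ regular if all its points are regular. This is known to be the generic situation for $d\le4$ and constant $h$ \cite{FRS}. Regular points always exist, because some ball contained in $I$ touches $\Gamma$.

\subsection{Neural network discretization}
Let $\Sigma_N(\sigma)$ be the set of two-layer networks
\[
U(x)=c_0+\sum_{i=1}^Nc_i\,\sigma(W_i\cdot x+b_i).
\]
It is contained in the set $\mathcal R_N$ of all sums $\sum_{i=1}^Ng_i(\omega_i\cdot x)$ with $|\omega_i|=1$ and $g_i\in L^1_{\rm loc}(\R)$. Our lower bounds hold for $\mathcal R_N$.

For the upper bounds, an \emph{activation of order $r$}, where $r\ge1$ is an integer, means either $\mathrm{ReLU}^r(t)=t_+^r$ or the sigmoid $1/(1+e^{-t})$. The sigmoid has every order. For singular free boundaries we use an activation of the type introduced by Maiorov and Pinkus \cite{MP}. Enumerate the polynomials with rational coefficients as $P_1,P_2,\dots$, and fix $\sigma_*\in C^\infty(\R)$ with $\sigma_*(t+3i)=P_i(t)$ for $|t|\le1$. Every element of $\mathcal R_N$ with smooth profiles $g_i$ is a limit in $C^1(\overline\Omega)$ of elements of $\Sigma_N(\sigma_*)$.

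As in \cite{ZHH}, the boundary condition is imposed by a factor $\zeta\in C^\infty(\overline\Omega)$, with $\zeta>0$ in $\Omega$ and with $\zeta=0$, $\nabla\zeta\ne0$ on $\p\Omega$. The two schemes are as follows.
\begin{itemize}
\item \textbf{Method 1.} Minimize $J(v)$ over $v=(U+\delta_U)\zeta$, $U\in\Sigma_N(\sigma)$, where $\delta_U=\sup_\Omega(\phi/\zeta-U)_+$.
\item \textbf{Method 2.} Minimize $J_\vep(v)=J(v)+\int_\Omega B_\vep(\phi-v)\dif x$ over $v=U\zeta$, $U\in\Sigma_N(\sigma)$. Here $B_\vep(t)=\int_0^t\beta(t'/\vep)\dif t'$, with $\beta(t)=t_+^2/4$ for $t\le2$ and $\beta(t)=t-1$ for $t\ge2$.
\end{itemize}
The infima need not be attained. By an \emph{output} $u_N$ of a method we mean any trial function whose energy is within $N^{-3/(d-1)}$ of the infimum.

In both methods the network has to approximate $u/\zeta$. This function is smooth up to $\p\Omega$, and we extend it to a compactly supported function on $\R^d$ which is smooth off $\Gamma$.

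A function $F$ is \emph{piecewise smooth of order $k\ge0$} across a smooth hypersurface $\Gamma$ if it is smooth off $\Gamma$, smooth up to $\Gamma$ from each side, and its derivatives of order less than $k$ have no jump. Near a regular point, $u/\zeta$ is piecewise smooth of order $2$, and its second normal derivative jumps by $h/\zeta\ne0$.

Suppose that such an $F$ has compact support, and let $\kappa_0,\kappa_1,\dots$ be smooth functions on $\R$ with $\kappa_{i+1}'=\kappa_i$. Integrating by parts $L$ times in a unit direction $\omega$ gives
\begin{equation}\label{parts}
\begin{split}
\int F(y)\kappa_0(\omega\cdot y)\dif y
&=\sum_{i=k}^{L-1}\int_\Gamma a_i(y,\omega)\,\kappa_{i+1}(\omega\cdot y)\dif S(y)\\
&\quad+(-1)^L\int_{\R^d\setminus\Gamma}\p_\omega^LF(y)\,\kappa_L(\omega\cdot y)\dif y .
\end{split}
\end{equation}
Here $a_i$ is, up to sign, the jump of $\p_\omega^iF$ times the normal component of $\omega$. It is smooth in $(y,\omega)$.

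Spheres carry their normalized measure $\mathrm d\omega$. The constants $c,C>0$ may depend on the dimension, the data and the activation, but not on $N$.

\section{Lower bounds for two-layer networks}
\subsection{A local filter which removes the network}
A homogeneous differential operator whose symbol vanishes at $\omega$ annihilates every function of $\omega\cdot x$. This classical observation (see \cite{Pi}) involves no bound on the weights. We turn it into an estimate by combining an angular and a radial factor. The radial factor is built from the maximally flat polynomial of filter design.

\begin{lem}\label{lem:filter}
Let $\ell,n\ge1$ be integers, $\lambda>0$, and $\omega_1,\dots,\omega_N\in\R^{\ell+1}$. There are functions $p:\Sp^\ell\to[0,1]$ and $b:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{pb}
\int_{\Sp^\ell}(1-p)\dif\omega\le\frac{\ell!\,N}{n^\ell},\qquad
b(\rho)\le\Big(\frac{2\rho}{\lambda}\Big)^{2n},\qquad
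1-b(\rho)\le\Big(\frac{2\lambda}{\rho}\Big)^{2n},
\end{equation}
and such that $p(\xi/|\xi|)\,b(|\xi|)$ is the Fourier transform of a distribution $K$ supported in $\{|y|\le4n/\lambda\}$. Moreover $K=p(-i\nabla)K_0$, where $K_0$ has compact support and $p$ is extended to a homogeneous polynomial which vanishes at every $\omega_j$.
\end{lem}

\begin{proof}
\textbf{Step 1:} The real homogeneous polynomials of degree $n$ form a rotation invariant subspace of $L^2(\Sp^\ell)$, of dimension $D=\binom{n+\ell}{\ell}\ge n^\ell/\ell!$. For an orthonormal basis $(e_i)$, the sum $\sum e_i^2$ does not depend on the basis. It is therefore rotation invariant, and equals $D$ on the sphere. The polynomials vanishing at all $\omega_j$ form a subspace of dimension $D'\ge D-N$. Choose the basis so that $e_1,\dots,e_{D'}$ span this subspace, and put
\[
p=\frac1D\sum_{i\le D'}e_i^2 .
\]
Then $p$ is homogeneous of degree $2n$ and vanishes at each $\omega_j$. On the sphere, $0\le p\le1$ and $\int(1-p)\dif\omega\le N/D$.

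\noindent\textbf{Step 2:} Put
\[
Y(\rho)=1-\Big(\frac{\sin(\rho/\lambda)}{\rho/\lambda}\Big)^2,\qquad
b=\sum_{i=n}^{2n}\binom{2n}{i}Y^i(1-Y)^{2n-i}.
\]
For real $\rho$ we have $0\le Y\le\min(1,\rho^2/\lambda^2)$ and $1-Y\le\lambda^2/\rho^2$. Hence $0\le b\le1$. The bounds $b\le(4Y)^n$ and $1-b\le(4(1-Y))^n$ give \eqref{pb}.

The function $b(\rho)/\rho^{2n}$ is even, entire, of exponential type at most $4n/\lambda$, and square integrable on $\R$. By the Paley--Wiener theorem it is an integral of the functions $\cos(t\rho)$ over $|t|\le4n/\lambda$. By the finite speed of propagation of waves, $\cos(t|\xi|)$ is the Fourier transform of a distribution supported in $\{|y|\le|t|\}$. So $b(|\xi|)/|\xi|^{2n}=\hat K_0(\xi)$ with $K_0$ supported in $\{|y|\le 4n/\lambda\}$, and $K=p(-i\nabla)K_0$ has the required properties.
\end{proof}

\begin{thm}\label{thm:low}
Let $F$ be piecewise smooth of order $k$ in a neighborhood $O$ of a point $x_0$ of a smooth hypersurface $\Gamma$, and put $s=k+\frac12$. Assume that the $k$-th normal derivative of $F$ has a nonzero jump at $x_0$, and that $\Gamma$ has at least $\ell\ge1$ nonzero principal curvatures at $x_0$. Then
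\[
\|F-U\|_{H^j(O)}\ge cN^{-(s-j)/\ell}\qquad\text{for all }N\ge1,\ U\in\mathcal R_N,\ 0\le j\le k .
\]
\end{thm}

\begin{proof}
Take $x_0=0$ and write $x=(y,z)$. The variable $y=(y_0,\dots,y_\ell)$ runs over the span of the normal (coordinate $y_0$) and of $\ell$ principal directions with nonzero curvature. The variable $z$ is absent if $\ell=d-1$. In this proof all Fourier transforms and convolutions act in $y$ only.

We prove the case $j=0$ and allow the profiles of $U$ to be distributions. The general case follows by applying this to $\p_{y_0}^jF$ and $\p_{y_0}^jU$. We may assume $U\in L^2(O)$.

\noindent\textbf{Step 1: Fourier decay.} Fix a small $R>0$ with $B_{4R}\subset O$. Let $G=\chi F$, where $\chi\in C_c^\infty(B_{4R})$ equals $1$ on $B_{3R}$. The sections of $\Gamma\cap B_{4R}$ with $z$ fixed are hypersurfaces in $\R^{\ell+1}$ whose Gauss curvature is bounded away from zero. Fourier transforms of smooth compactly supported densities on them are $O(|\xi|^{-\ell/2})$, uniformly in $z$ \cite[Ch.~VIII, \S3]{St}. Applying \eqref{parts} in $y$ with $\kappa_0(t)=e^{-i|\xi|t}$, we obtain
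\begin{equation}\label{decay}
|\hat G(\xi,z)|\le C(1+|\xi|)^{-k-1-\ell/2}=C(1+|\xi|)^{-s-(\ell+1)/2}.
\end{equation}

\noindent\textbf{Step 2: Removing the network.} Let $n\ge k+2$ and $\lambda=4n/R$. Apply Lemma \ref{lem:filter} to the $y$-components of the directions of $U$. Then $p(-i\nabla_y)U=0$, so $K*U=0$. Since $K$ is supported in $\{|y|\le R\}$,
\[
K*G=K*\big(\mathbf 1_{B_{3R}}(F-U)\big)\qquad\text{in }B_R.
\]
As $|\hat K|\le1$, it follows that
\begin{equation}\label{l1}
\|K*G\|_{L^2(B_R)}\le\|F-U\|_{L^2(O)}.
\end{equation}
Define $G_1$ by $\hat G_1=b(|\xi|)\hat G$. By \eqref{pb} and \eqref{decay},
\begin{equation}\label{l2}
\|G_1-K*G\|_{L^2}^2\le C\int_{\Sp^\ell}(1-p)^2\dif\omega\int_0^\infty b(\rho)^2\rho^{-2s-1}\dif\rho
\le C\,\frac{N}{n^\ell}\,\lambda^{-2s}.
\end{equation}
Here and below the constants do not depend on $n$.

\noindent\textbf{Step 3: The jump survives.} For $G_0=G-G_1$ the same estimates give
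\[
\|\p_{y_0}^{k+1}G_0\|_{L^2}^2\le C\int_0^\infty(1-b(\rho))^2\dif\rho\le C\lambda .
\]
Consider the segments of length $2\delta$ in the $y_0$-direction which are centered at the points of a small fixed piece of $\Gamma$ around $0$. Parametrize each by $t\in(-\delta,\delta)$. On such a segment, $G$ is a polynomial of degree $k$ plus $a\,t_+^k+O(\delta^{k+1})$, with $|a|\ge c$. For small $\delta$, its $L^2$ distance from the polynomials of degree $k$ is thus at least $c\delta^s$. By Taylor's formula, the corresponding distance for $G_0$ is at most $C\delta^{k+1}$ times the $L^2$ norm of $\p_{y_0}^{k+1}G_0$ on the segment. Taking the $L^2$ norm over the family of segments, we get
\[
\|G_1\|_{L^2(B_R)}\ge c\delta^s-C\delta^{s}(\delta\lambda)^{1/2}.
\]
If $\delta$ is a small multiple of $1/\lambda$, the right-hand side is at least $c_1\lambda^{-s}$. Together with \eqref{l1} and \eqref{l2}, this yields
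\[
\|F-U\|_{L^2(O)}\ge\big(c_1-C(N/n^\ell)^{1/2}\big)\lambda^{-s}.
\]
It remains to take $n=\lceil C'N^{1/\ell}\rceil$ with $C'$ large.
\end{proof}

\subsection{Curvature of the free boundary}
Call a point of the free boundary \emph{curved} if it is regular and all $d-1$ principal curvatures are nonzero there. A sphere touching the contact set from outside produces such a point, unless the point of contact is singular, for instance the tip of a cusp. In that case we use two points instead of one.

\begin{lem}\label{lem:curv}
Assume \eqref{H}.
\begin{itemize}
\item[(a)] If $\Gamma$ is regular, it has a curved point.
\item[(b)] There is always a regular point with at least $(d-2)/2$ nonzero principal curvatures.
\item[(c)] For fixed $\Omega$ and $\phi$, the forces $f$ for which $\Gamma$ has a curved point are open and dense, in the $C^\infty$ topology, among those satisfying \eqref{H}.
\end{itemize}
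\end{lem}

\begin{proof}
Let $E$ be the closure of the interior of $I$. Take a point $x_0\in E$ farthest from some point $a$, and place the origin at $2a-x_0$. Then $x_0$ is the unique maximizer of $|x|$ on $E$, and $x_0\in\Gamma$. If $x_0$ is regular, then it is curved, because $E$ lies inside a sphere through $x_0$. This proves (a), and also (b) in this case.

Suppose that $x_0$ is singular. Choose a unit vector $e$ with $q_{x_0}(e)>0$ and put $\Phi(z)=(z\cdot e-\theta|z|)_+$. For $\theta<1$ close to $1$, we have $q_{x_0}(z)\ge c|z|^2$ wherever $\Phi(z)>0$. By Lemma \ref{lem:reg}(iv), if $x,y\in I$ are close enough to $x_0$ and $\Phi(y-x)>0$, then neither of them is singular. Indeed, if one were singular, $w$ would be positive at the other.

Let $(x,y)$ maximize
\[
\Psi(x,y)=\Phi(y-x)\,e^{L(|x|^2+|y|^2)}\qquad\text{over }E\times E .
\]
Since $x_0$ is a limit of interior points of $E$, there are pairs arbitrarily close to $(x_0,x_0)$ at which $\Phi>0$. Hence the maximum is positive, and the maximizers tend to $(x_0,x_0)$ as $L\to\infty$. Fix $L$ so large that neither $x$ nor $y$ is singular. Let $Z_x$ be the kernel of the second fundamental form if $x\in\Gamma$, and let $Z_x=\R^d$ if $x$ is an interior point. Define $Z_y$ in the same way.

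Suppose that $Z_x\cap Z_y$ contains a unit vector $v$. Then $x+tv$ and $y+tv$ are within $O(|t|^3)$ of points $x_t,y_t\in E$. Since $\Phi$ is Lipschitz,
\[
\log\Psi(x_t,y_t)-\log\Psi(x,y)=2Lt\,v\cdot(x+y)+2Lt^2+O(|t|^3).
\]
This is positive for small $t$ of a suitable sign, a contradiction. Therefore $\dim Z_x+\dim Z_y\le d$. One of the two spaces has dimension at most $d/2$. The corresponding point lies on $\Gamma$ and has at least $d-1-d/2$ nonzero principal curvatures. This proves (b).

For (c), openness follows from the stability of regular points. The criterion behind Lemma \ref{lem:reg}(iii) is that $w$ be uniformly close to a half-space solution at one small scale. It persists under small changes of $f$ and gives uniform local bounds on all derivatives of the free boundary \cite{C77,C98,KN}. So the free boundaries converge in $C^2$ near a regular point when the forces converge in $C^\infty$.

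To prove density, take a regular point as the origin, with $\{w>0\}=\{x_d>\gamma(x')\}$ nearby. Let $\tilde w$ be a smooth local extension of $w$ from this side. Let $\chi\ge0$ be a cutoff with small support which equals $1$ near $0$. For small $t>0$ put
\[
T_t(x)=(x',\,x_d-t\chi(x)|x'|^2),\qquad w_t=w\circ T_t,\qquad h_t=h+\Delta(\tilde w\circ T_t-\tilde w).
\]
Since $\{w_t>0\}\subset\{w>0\}$, we have $\Delta w_t=h_t\mathbf 1_{\{w_t>0\}}$. Also $h_t>0$ on $\{w_t=0\}$. Thus $\phi+w_t$ solves the obstacle problem with the force $f_t=-\Delta\phi-h_t$, and $f_t\to f$ in $C^\infty$. Near $0$ its free boundary is the graph of $\gamma+t|x'|^2$, whose Hessian at $0$ is invertible for all but finitely many $t$.
\end{proof}

\subsection{The lower bound for the obstacle problem}
Near a regular point $\zeta$ is smooth and positive, so $\|u-U\zeta\|_{H^1(\Omega)}\ge c\|u/\zeta-U\|_{H^1(O)}$ for a small neighborhood $O$. Theorem \ref{thm:low} with $k=2$, $j=1$ and Lemma \ref{lem:curv} now give the following theorem.

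\begin{thm}\label{thm:lowobs}
Assume \eqref{H}. If $\Gamma$ has a curved point, then
\[
\inf_{U\in\mathcal R_N}\|u-U\zeta\|_{H^1(\Omega)}\ge cN^{-\frac3{2(d-1)}}\qquad\text{for all }N\ge1 .
\]
This is the case whenever $\Gamma$ is regular, and for an open dense set of forces. If $d\ge3$, then without any assumption on $\Gamma$,
\[
\inf_{U\in\mathcal R_N}\|u-U\zeta\|_{H^1(\Omega)}\ge cN^{-\frac3{d-2}}\qquad\text{for all }N\ge1 .
\]
Both bounds also hold with $\zeta$ replaced by $1$.
\end{thm}

\section{Upper bounds for two-layer networks}
\subsection{A sparse ridge representation}
Let $\Theta\in C_c^\infty(-2,2)$ be even and equal to $1$ on $[-1,1]$. For a compactly supported $F\in L^2(\R^d)$, define $F_{\le\Lambda}$ by the Fourier multiplier $\Theta(|\xi|/\Lambda)$. Put $F_1=F_{\le1}$, and $F_\lambda=F_{\le\lambda}-F_{\le\lambda/2}$ for $\lambda=2,4,8,\dots$

Suppose that $F\in W^{k,\infty}$, and that $|\nabla^iF|\le C_i\dist(\cdot,\Gamma)^{k-i}$ off $\Gamma$ for all $i\ge k$. With $e_\Lambda(x)=(1+\Lambda\dist(x,\Gamma))^{-1}$, we then have for every $M$
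\begin{equation}\label{pointwise}
|\nabla^j(F-F_{\le\Lambda})|\le C_M\Lambda^{j-k}e_\Lambda^M,\qquad 0\le j\le k .
\end{equation}
It suffices to check this for $j=0$ and apply the result to the derivatives of $F$. The convolution kernel is a rescaled Schwartz function which reproduces polynomials, so we may subtract a Taylor polynomial of $F$ at $x$. If $\Lambda\dist(x,\Gamma)\le1$ we use degree $k-1$, with remainder at most $C|x-y|^k$. Otherwise we use degree $k+M-1$, with remainder at most $C|x-y|^{k+M}\dist(x,\Gamma)^{-M}$ for all $y$. This proves \eqref{pointwise}.

In particular, if $F$ is piecewise smooth of order $k$ across a closed hypersurface (compact, without boundary) and $s=k+\frac12$, then
\begin{equation}\label{tail}
\|F-F_{\le\Lambda}\|_{H^j(\R^d)}\le C\Lambda^{j-s}\quad(0\le j\le k),\qquad\|F_\lambda\|_{L^2(\R^d)}\le C\lambda^{-s}.
\end{equation}

Let $\sigma$ have order $r$. For $\mathrm{ReLU}^r$, let $\psi_1$ be the centered B-spline of degree $r$. For the sigmoid, let $\psi_1(t)=\sigma(t+\frac12)-\sigma(t-\frac12)$. The Fourier transforms are, respectively,
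\[
\Big(\frac{\sin(\rho/2)}{\rho/2}\Big)^{r+1}\qquad\text{and}\qquad\frac{\sin(\rho/2)}{\rho/2}\,\frac{\pi\rho}{\sinh\pi\rho}.
\]
For $\lambda\ge2$ let $\psi_\lambda=\psi$, where $\hat\psi(\rho)=(1-e^{-i\rho})^d\hat\psi_1(\rho)$. Each $\psi_\lambda$ is a combination of a bounded number of translates of $\sigma$, and its derivatives up to order $r$ are $O(e^{-|t|})$. Moreover $\hat\psi_1\neq0$ on $[-2,2]$, $\hat\psi\ne0$ for $0<|\rho|\le2$, and
\begin{equation}\label{psi}
|\hat\psi_1(\rho)|\le C(1+|\rho|)^{-r-1},\qquad|\hat\psi(\rho)|\le C\min(|\rho|^d,|\rho|^{-r-1}).
\end{equation}

Fourier inversion in polar coordinates gives the ridgelet-type formula (compare \cite{Can})
\begin{equation}\label{ridge}
F_\lambda(x)=\int_{\Sp^{d-1}}g_\lambda(\omega,\omega\cdot x)\dif\omega,\qquad
g_\lambda(\omega,\cdot)=c_\lambda(\omega,\cdot)*\lambda\psi_\lambda(\lambda\,\cdot).
\end{equation}
Here, with the Fourier transform taken in the second variable and a dimensional constant $C_d$,
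\[
\hat g_\lambda(\omega,\rho)=C_d|\rho|^{d-1}\hat F_\lambda(\rho\omega),\qquad
\hat c_\lambda(\omega,\rho)=\hat g_\lambda(\omega,\rho)/\hat\psi_\lambda(\rho/\lambda).
\]
These formulas and Plancherel's theorem give
\begin{equation}\label{c2}
|c_\lambda|\le C\lambda^d,\qquad\iint|c_\lambda|^2\dif t\dif\omega\le C\lambda^{d-1}\|F_\lambda\|_{L^2}^2 .
\end{equation}

For a piecewise smooth function, $c_\lambda$ is concentrated on hyperplanes which are almost tangent to $\Gamma$. We quantify this by cutting $\Gamma$ into pieces of size $\lambda^{-1/2}$, in the manner of Seeger, Sogge and Stein \cite{SSS}. No curvature assumption is needed.

\begin{lem}\label{lem:sparse}
Let $F$ be compactly supported and piecewise smooth of order $k$ across a closed hypersurface $\Gamma$, and let $s=k+\frac12$. For $0<q\le1$ and $\lambda\ge2$,
\[
\iint|\lambda^{s-d/2}c_\lambda(\omega,t)|^q\dif t\dif\omega\le C_q\lambda^{-1}.
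\]
\end{lem}

\begin{proof}
We have $c_\lambda(\omega,t)=\lambda^d\int F(y)\kappa_0(\lambda(t-\omega\cdot y))\dif y$, where $\kappa_0$ does not depend on $\lambda$ and $\hat\kappa_0\in C_c^\infty(\R\setminus\{0\})$. So $\kappa_0$ has Schwartz antiderivatives $\kappa_i$ of all orders. By \eqref{parts}, for any $M$, the function $c_\lambda$ is $O(\lambda^{-M}(1+|t|)^{-M})$ plus finitely many terms
\[
\pm\lambda^{d-1-i}\int_\Gamma a_i(y,\omega)\,\kappa_{i+1}(\lambda(t-\omega\cdot y))\dif S(y),\qquad i\ge k .
\]

Use a partition of unity on $\Gamma$ at scale $\lambda^{-1/2}$, with $O(\lambda^{(d-1)/2})$ centers $y_\nu$. Parametrize the piece at $y_\nu$ over its tangent plane by $\lambda^{-1/2}z$, $|z|\le C$. The argument of $\kappa_{i+1}$ becomes
\[
\varphi(z)=T-v\cdot z+\varphi_0(z),\qquad T=\lambda(t-\omega\cdot y_\nu),\quad v=\lambda^{1/2}\pi_\nu\omega .
\]
Here $\pi_\nu$ is the projection onto the tangent plane. The function $\varphi_0$ and the amplitude are bounded, together with all their derivatives, uniformly in $\lambda,\nu,\omega$.

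If $|v|$ is large, we write $\kappa_{i+1}(\varphi)=|\nabla\varphi|^{-2}\nabla\varphi\cdot\nabla[\kappa_{i+2}(\varphi)]$ and integrate by parts repeatedly. The integral in $z$ is therefore $O((1+|v|)^{-M})$. If $|T|\ge C(1+|v|)$, it is $O(|T|^{-M})$ by the decay of $\kappa_{i+1}$. The Jacobian is $O(\lambda^{-(d-1)/2})$, and $d-1-k-\frac{d-1}2=\frac d2-s$. Hence, for every $M$,
\[
\lambda^{s-d/2}|c_\lambda|\le C\sum_\nu\big(1+\lambda|t-\omega\cdot y_\nu|+\lambda^{1/2}|\pi_\nu\omega|\big)^{-M}+C\lambda^{-M}(1+|t|)^{-M}.
\]
For $Mq>d$, the $q$-th power of each term in the sum has integral at most $C\lambda^{-1-(d-1)/2}$. The lemma follows from $(\sum x_\nu)^q\le\sum x_\nu^q$.
\end{proof}

\subsection{The neural network approximation}
We next discretize \eqref{ridge}. Sparsity saves one power of $\lambda$ in the number of neurons.

\begin{lem}\label{lem:disc}
Let $\sigma$ have order $r$, let $F\in L^2(\R^d)$ be compactly supported with $\|F_\lambda\|_{L^2}\le C\lambda^{-s}$, and let $M\ge1$. For all dyadic $\lambda\ge1$ and all real $m,A\ge1$ there is a network $U_\lambda$ with at most $CmA^d\lambda^d$ neurons such that
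\begin{equation}\label{disc}
\|F_\lambda-U_\lambda\|_{H^j(\Omega)}\le C\lambda^{j-s}\big(m^{j-r-1}+A^{-M}\big),\qquad0\le j\le r .
\end{equation}
If $F$ and $s$ are as in Lemma \ref{lem:sparse}, then $CmA^d\lambda^{d-1}$ neurons suffice. The constants do not depend on $\lambda,m,A$.
\end{lem}

\begin{proof}
\textbf{Step 1: Construction.} Let $\Omega\subset B_R$. For the first assertion, and for the second when $\lambda=1$, let $E=\Sp^{d-1}\times[-R-A,R+A]$. For the second assertion with $\lambda\ge2$, let $E=\{\lambda^{s-d/2}|c_\lambda|>A^{-2M}\}$. In the latter case, Lemma \ref{lem:sparse} with $q=1/(2M)$ gives
\begin{equation}\label{E}
|E|\le CA/\lambda,\qquad\iint_{E^c}|c_\lambda|^2\dif t\dif\omega\le CA^{-2M}\lambda^{d-1-2s}.
\end{equation}

Let $n=\lceil C_0A\lambda\rceil$ with $C_0$ large. By \cite{BRV}, there are $Q\asymp n^{d-1}$ points $\omega_i\in\Sp^{d-1}$, at mutual distance at least $c/n$, whose average integrates all polynomials of degree at most $n$ exactly. (For $d=2$, take equally spaced points.) Apply a uniformly random rotation to these points. Independently, choose $t_0$ uniformly in $[0,1/(m\lambda))$, and put $t_l=t_0+l/(m\lambda)$ for $l\in\mathbb Z$. Define
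\[
U_\lambda(x)=\frac1{Qm}\sum_{(\omega_i,t_l)\in E}c_\lambda(\omega_i,t_l)\,\psi_\lambda\big(\lambda(\omega_i\cdot x-t_l)\big).
\]
The expected number of terms is $Qm\lambda|E|$, which is of the size claimed in both cases.

\noindent\textbf{Step 2: Discretizing the direction.} The function $g_\lambda(\omega,\omega\cdot x)$ is a superposition, of total mass at most $C\lambda^d$, of exponentials $e^{i\rho\omega\cdot(x-y)}$. For $x\in\Omega$ they satisfy $|\rho||x-y|\le C\lambda$. Their Taylor polynomials of degree $n$ in $\omega$ are integrated exactly. If $C_0$ is large, the remainders and their $x$-derivatives up to order $r$ are $O(\lambda^r2^{-n})$. So replacing $F_\lambda$ by $Q^{-1}\sum_ig_\lambda(\omega_i,\omega_i\cdot x)$ costs $O(\lambda^{d+r}2^{-n})$ in $C^r(\overline\Omega)$, which is admissible in \eqref{disc}.

\noindent\textbf{Step 3: Almost orthogonality.} For any $h_1,\dots,h_Q\in H^j(\R)$ we claim that
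\begin{equation}\label{bessel}
\Big\|\frac1Q\sum_ih_i(\omega_i\cdot x)\Big\|_{H^j(\Omega)}^2
\le\frac CQ\sum_i\int_\R W_j(\rho)\,|\hat h_i(\rho)|^2\dif\rho,
\end{equation}
where $W_j(\rho)=(1+|\rho|)^{2j}\big(\lambda^{-1}+(1+|\rho|)^{-1}\big)^{d-1}$.

It suffices to treat $j=0$. Choose a Schwartz function $\chi$ with $|\chi|\ge1$ on $\Omega$ and with $\hat\chi$ supported in the unit ball. The Fourier transform of $\chi(x)h_i(\omega_i\cdot x)$ is $(2\pi)^{-1}\int\hat h_i(\rho)\hat\chi(\xi-\rho\omega_i)\dif\rho$. It is supported in the tube of radius $1$ around $\R\omega_i$, and its squared modulus is at most $C\int_{|\xi-\rho\omega_i|\le1}|\hat h_i(\rho)|^2\dif\rho$. By separation, a point $\xi$ lies in at most $C(1+n/(1+|\xi|))^{d-1}$ tubes. Apply the Cauchy--Schwarz inequality to the sum over $i$ and integrate in $\xi$. Since $Q\asymp n^{d-1}$ and $n\ge\lambda$, this gives \eqref{bessel}.

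\noindent\textbf{Step 4: Discretizing the bias.} By Poisson summation, the full sum $m^{-1}\sum_{l\in\mathbb Z}c_\lambda(\omega_i,t_l)\psi_\lambda(\lambda(t-t_l))$ has the Fourier transform
\[
\hat\psi_\lambda(\rho/\lambda)\sum_{\nu\in\mathbb Z}e^{2\pi i\nu m\lambda t_0}\,\hat c_\lambda(\omega_i,\rho+2\pi\nu m\lambda).
\]
The term $\nu=0$ is $\hat g_\lambda(\omega_i,\rho)$. The other terms have disjoint supports, on which $|\rho|\asymp|\nu|m\lambda$. By \eqref{psi}, \eqref{c2} and \eqref{bessel}, the expected square of their contribution to the $H^j$ error is at most
\[
C\lambda^{2j+1-d}\sum_{\nu\ne0}(|\nu|m)^{2j-2r-2}\iint|c_\lambda|^2\dif t\dif\omega\le C\lambda^{2j-2s}m^{2j-2r-2}.
\]

\noindent\textbf{Step 5: Discarding the terms outside $E$.} For the first choice of $E$, the discarded terms add up to $O(\lambda^{d+r}e^{-A\lambda})$ in $W^{r,\infty}(\Omega)$, by the decay of $\psi_\lambda$.

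For the second choice, the discarded profile in the direction $\omega_i$ has the Fourier transform $\hat\psi(\rho/\lambda)S_i(\rho)$, where
\[
S_i(\rho)=\frac1{m\lambda}\sum_{l:\,(\omega_i,t_l)\notin E}c_\lambda(\omega_i,t_l)e^{-i\rho t_l}.
\]
The function $|S_i|^2$ has period $2\pi m\lambda$. By Parseval's identity, the expectation of its integral over a period is $2\pi\iint_{E^c}|c_\lambda|^2$. By \eqref{psi},
\[
W_j(\rho)\,|\hat\psi(\rho/\lambda)|^2\le C\lambda^{2j+1-d}(1+|\rho|/\lambda)^{-2}.
\]
Summing over the periods and using \eqref{E} and \eqref{bessel}, we see that the expected squared error is at most $C\lambda^{2j-2s}A^{-2M}$.

By Markov's inequality, there is one realization for which the number of terms and all the squared errors are at most a constant times their expectations.
\end{proof}

\begin{thm}\label{thm:up}
Let $F$ be compactly supported and piecewise smooth of order $k$ across a closed hypersurface $\Gamma$, and put $s=k+\frac12$. Let $\sigma$ have order $r$, and let $0\le j_0\le\min(k,r)$ satisfy $(d-1)(r+1-j_0)>s-j_0$. Then for every $N$ there is $U\in\Sigma_N(\sigma)$ with
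\[
\|F-U\|_{H^j(\Omega)}\le CN^{-\frac{s-j}{d-1}},\qquad0\le j\le j_0 .
\]
The constant is uniform when $F$ and $\Gamma$ vary in a compact smooth family.
\end{thm}

\begin{proof}
The hypothesis for $j_0$ implies the same inequality for every $j\le j_0$. So we can choose $0<\alpha<d-1$ with $\alpha(r+1-j)>s-j$ for all these $j$. Then choose $\eta>0$ with $\alpha+d\eta<d-1$, and $M\ge1$ with $M\eta>s$.

For dyadic $\lambda\le\Lambda$, apply Lemma \ref{lem:disc} with $m=(\Lambda/\lambda)^\alpha$ and $A=(\Lambda/\lambda)^\eta$, and let $U=\sum_{\lambda\le\Lambda}U_\lambda$. The number of neurons is at most
\[
C\sum_{\lambda\le\Lambda}\lambda^{d-1}(\Lambda/\lambda)^{\alpha+d\eta}\le C\Lambda^{d-1}.
\]
By \eqref{tail} and \eqref{disc},
\[
\|F-U\|_{H^j(\Omega)}\le C\Lambda^{j-s}+C\sum_{\lambda\le\Lambda}\lambda^{j-s}\Big[(\lambda/\Lambda)^{\alpha(r+1-j)}+(\lambda/\Lambda)^{M\eta}\Big]\le C\Lambda^{j-s}.
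\]
Take the largest dyadic $\Lambda$ allowed by $N$, or $U=0$ if there is none. Only finitely many derivatives of $F$ and of the charts of $\Gamma$ have been used, which gives the uniformity.
\end{proof}

\subsection{Singular free boundaries}
With the activation $\sigma_*$ sparsity is not needed, and the measure estimate of Lemma \ref{lem:reg}(ii) is enough.

\begin{lem}\label{lem:sing}
Assume \eqref{H}, and let $F=u/\zeta$ and $\Lambda=N^{1/(d-1)}$. There is $U\in\Sigma_N(\sigma_*)$ with $U\ge F$ in $\Omega$ and
\[
\|U-F\|_{L^1(\Omega)}\le C\Lambda^{-3},\qquad\|U-F\|_{H^j(\Omega)}\le C\Lambda^{j-5/2}\quad(j=0,1).
\]
\end{lem}

\begin{proof}
It suffices to use $C\Lambda^{d-1}$ neurons. Off $\Gamma$, the second derivatives of $w$ are bounded and solve Poisson equations with smooth right-hand sides. Interior estimates therefore show that \eqref{pointwise} applies to $F$ with $k=2$.

Let $K\ge0$ be a Schwartz function with $K(0)>0$ and with spectrum in the unit ball, and put $Z=\Lambda^dK(\Lambda\,\cdot)*e_\Lambda^2$. Since $e_\Lambda(y)\le(1+\Lambda|x-y|)e_\Lambda(x)$ for all $x,y$, we have $Z\asymp e_\Lambda^2$ and $|\nabla Z|\le C\Lambda e_\Lambda^2$. For $C_1$ large, $V=F_{\le\Lambda}+C_1\Lambda^{-2}Z$ thus satisfies
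\[
0\le V-F\le C\Lambda^{-2}e_\Lambda^2,\qquad|\nabla(V-F)|\le C\Lambda^{-1}e_\Lambda^2 .
\]
By Lemma \ref{lem:reg}(ii), $\int_\Omega e_\Lambda^2\dif x\le C/\Lambda$. So $V$ satisfies the required estimates.

The function $V$ is bounded uniformly in $\Lambda$ and has spectrum in $\{|\xi|\le2\Lambda\}$. By Bernstein's inequality, a Taylor polynomial of some degree $n\le C\Lambda$ approximates it within $C2^{-\Lambda}$ in $C^1(\overline\Omega)$. Every polynomial of degree $n$ is a sum of $\binom{n+d-1}{d-1}$ ridge polynomials \cite[Ch.~5]{Pi}. We approximate each of them by one neuron of type $\sigma_*$, and add a constant $C2^{-\Lambda}$ to restore $U\ge F$.
\end{proof}

\section{Convergence rates of the two schemes}
In this section \eqref{H} holds, $F=u/\zeta$ and $\Lambda=N^{1/(d-1)}$. The lower bounds of Theorem \ref{thm:lowobs} apply to all trial functions of both methods.

\subsection{Method 1}
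Lifting by a constant $\delta_U$ raises the energy \eqref{energy} by an amount of order $\delta_U$. We can afford about $\Lambda^{-3}$, whereas the pointwise error in \eqref{pointwise} is of order $\Lambda^{-2}$ near $\Gamma$. So the correction near $\Gamma$ has to be made by the network itself.

Suppose that $\Gamma$ is regular, and let $\varrho$ be the signed distance to $\Gamma$, positive outside $I$. Near $\Gamma$, the function $w/\zeta$ is $\varrho_+^2$ times a smooth positive function. Hence
\begin{equation}\label{split}
F=F^0+a^2\varrho_+^2,
\end{equation}
where $F^0$ and $a\ge0$ belong to $C_c^\infty(\R^d)$, and $a$ is supported in a tubular neighborhood of $\Gamma$.

\begin{thm}\label{thm:m1}
Let $u_N$ be an output of Method 1.
\begin{itemize}
\item[(a)] If $\sigma=\sigma_*$, then $\|u-u_N\|_{H^1(\Omega)}\le CN^{-\frac3{2(d-1)}}$, with no assumption on $\Gamma$.
\item[(b)] Let $\Gamma$ be regular and $0<\eta<1$. If $\sigma$ is the sigmoid, or $\mathrm{ReLU}^r$ with $r\ge2+\lceil(d+2)/\eta\rceil$, then $\|u-u_N\|_{H^1(\Omega)}\le C_\eta N^{-\frac{3(1-\eta)}{2(d-1)}}$.
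\end{itemize}
\end{thm}

\begin{proof}
Since $u_N\ge\phi$, the last term in \eqref{energy} is nonnegative for $v=u_N$. So for every trial function $v$,
\begin{equation}\label{cea}
\tfrac12\|\nabla(u_N-u)\|_{L^2}^2\le J(v)-J(u)+\Lambda^{-3}.
\end{equation}
For (a), take $U$ from Lemma \ref{lem:sing}. Then $\delta_U=0$, and \eqref{energy} gives $J(U\zeta)-J(u)\le C\Lambda^{-3}$.

For (b), let $k=2+\lceil(d+2)/\eta\rceil$ and $\delta=\Lambda^{\eta-1}$. We may assume that $N$ is large. Let $q$ be the convolution of $t_+^2$ with $k-2$ copies of $\mathbf 1_{[-1/2,1/2]}$. By Jensen's inequality, $q(t)\ge t_+^2$. The difference vanishes for $t\le-k$ and is constant for $t\ge k$. Put
\[
V=F^0+a^2\delta^2q(\varrho/\delta).
\]
Then $0\le V-F\le C\delta^2$, and $V=F$ on $I$ outside the layer $\{|\varrho|\le k\delta\}$. Also $|\nabla(V-F)|$ is $O(\delta)$ in this layer and $O(\delta^2)$ elsewhere. By \eqref{energy},
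\[
J(V\zeta)-J(u)\le C\delta^3 .
\]

The function $q$ is a finite sum $\sum_ic_i(t-t_i)_+^k$, so
\[
V=F^0+\delta^{2-k}\sum_ic_i\,a^2(\varrho-t_i\delta)_+^k .
\]
The functions $a^2(\varrho-t_i\delta)_+^k$ are piecewise smooth of order $k$ across hypersurfaces parallel to $\Gamma$, uniformly in $\delta$. Apply Theorem \ref{thm:up} with $j_0=d+1$ to each of them and to $F^0$, sharing the neurons equally. Its hypothesis holds because $\sigma$ has an order $r\ge k$. Since $H^{d+1}(\Omega)\subset C^1(\overline\Omega)$, we obtain $U\in\Sigma_N(\sigma)$ with
\[
\|U-V\|_{C^1(\overline\Omega)}\le C\delta^{2-k}\Lambda^{d+1-k}=C\Lambda^{d-1-\eta(k-2)}\le C\Lambda^{-3}.
\]
As $V\ge F\ge\phi/\zeta$, we get $\delta_U\le C\Lambda^{-3}$. Hence $J((U+\delta_U)\zeta)-J(u)\le C\delta^3$, and \eqref{cea} completes the proof.
\end{proof}

\subsection{Method 2}
The penalty replaces the pointwise constraint by a condition of $L^2$ type. This is why Method 2 attains the exact order with neurons of low order.

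\begin{thm}\label{thm:m2}
Let $u_N$ be an output of Method 2 with $\vep=N^{-2/(d-1)}$. Suppose that $\Gamma$ is regular, and that $\sigma$ is the sigmoid, or $\mathrm{ReLU}^r$ with $r\ge2$, or $\mathrm{ReLU}$ with $d\ge3$. Then
\[
cN^{-\frac3{2(d-1)}}\le\|u-u_N\|_{H^1(\Omega)}\le CN^{-\frac3{2(d-1)}} .
\]
If $\sigma=\sigma_*$, the upper bound holds with no assumption on $\Gamma$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{thm:lowobs}. Note that $\vep=\Lambda^{-2}$.

\noindent\textbf{Step 1:} Since $u=\phi$ wherever $\mu\neq0$, \eqref{energy} gives
\[
J_\vep(v)=J(u)+\frac12\|\nabla(v-u)\|_{L^2}^2+\int_\Omega\Phi_x(\phi-v)\dif x,\qquad\Phi_x(t)=B_\vep(t)-\mu(x)t .
\]
Each $\Phi_x$ is convex, with $\Phi_x''\le1/\vep$. It is minimal at $t=\vep\beta^{-1}(h(x))$ if $x\in I$, and at every $t\le0$ if $x\notin I$. The functional
\[
\mathcal E(v)=J_\vep(v)-J(u)-\int_\Omega\min\Phi_x\dif x
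\]
differs from $J_\vep$ by a constant and dominates $\frac12\|\nabla(v-u)\|^2_{L^2}$. So it suffices to find a trial function with $\mathcal E(v)\le C\Lambda^{-3}$.

\noindent\textbf{Step 2:} The function $\beta^{-1}$ is locally $C^{1,1}$ on $(0,\infty)$, and $h>0$ on $I$. Choose $z\in C^{1,1}$ with compact support in $\Omega$ such that $z=\beta^{-1}(h)$ on $I$. Write $v=u-\vep z+e$, so that $\phi-v=\vep z-w-e$. The distance from $\phi-v$ to the set of minimizers of $\Phi_x$ is at most $|e|$ on $I$, and at most $|e|+(\vep z-w)_+$ off $I$. By Lemma \ref{lem:reg}(ii),
\[
\int_{\Omega\setminus I}(\vep z-w)_+^2\dif x\le C\vep^2\,|\{0<w<C\vep\}|\le C\vep^{5/2}.
\]
It follows that
\begin{equation}\label{gap}
\mathcal E(v)\le C\big(\|\nabla e\|_{L^2}^2+\Lambda^2\|e\|_{L^2}^2+\Lambda^{-3}\big).
\end{equation}

\noindent\textbf{Step 3:} Use Theorem \ref{thm:up} with $k=2$ and $j_0=1$; its hypothesis reads $(d-1)r>3/2$. If $\sigma=\sigma_*$, use Lemma \ref{lem:sing} instead. We obtain a network $U'$ with at most $N/2$ neurons such that $\|F-U'\|_{H^j(\Omega)}\le C\Lambda^{j-5/2}$ for $j=0,1$.

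Next, apply the first assertion of Lemma \ref{lem:disc} to $z/\zeta\in H^2(\R^d)$, with $s=2$. Take all dyadic $\lambda\le L$, with $m=L$, $A=L^{1/d}$ and $M=2d$. The sum $U''$ of these networks has at most $CL^{d+2}$ neurons, and
\[
\|z/\zeta-U''\|_{L^2(\Omega)}\le CL^{-2},\qquad\|z/\zeta-U''\|_{H^1(\Omega)}\le C .
\]
Since $(d+2)/4\le d-1$, for large $N$ we can choose a dyadic $L\asymp\Lambda^{1/4}$ so that $U''$ has at most $N/2$ neurons. If $\sigma=\sigma_*$, we build $U''$ with the sigmoid and then approximate it neuron by neuron.

For $v=(U'-\vep U'')\zeta$ we now have $\|e\|_{L^2}\le C\Lambda^{-5/2}$ and $\|\nabla e\|_{L^2}\le C\Lambda^{-3/2}$. By \eqref{gap}, $\mathcal E(v)\le C\Lambda^{-3}$.
\end{proof}

\section{Examples}
\subsection{Example 1: a parabolic obstacle}
Take $\Omega=\{|x|<2\}$, $f=0$ and $\phi=1-|x|^2$. This is the first test problem of \cite{ZHH}, posed in dimension $d$. Here $h=2d$, and $w$ is radial and subharmonic, so $I$ is a ball. Its radius is positive, since otherwise $u$ would be harmonic and hence zero. Thus $\Gamma$ is regular, and Theorems \ref{thm:lowobs} and \ref{thm:m2} give the exponents in Table \ref{T1}. For $d\ge5$, no activation function and no training algorithm can produce the rate $N^{-1/2}$, although the data are polynomials.

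\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
dimension $d$ & $2$ & $3$ & $4$ & $5$ & $10$ & $100$\\
\hline
optimal exponent & $3/2$ & $3/4$ & $1/2$ & $3/8$ & $1/6$ & $1/66$\\
\hline
\end{tabular}
\caption{The optimal $H^1$ convergence exponent of two-layer networks.}\label{T1}
\end{table}

\subsection{Example 2: piecewise smooth functions}
Theorems \ref{thm:low} and \ref{thm:up} do not use the equation. Let $F$ be compactly supported and piecewise smooth of order $k$ across a closed hypersurface in $\Omega$, and suppose that the jump of its $k$-th normal derivative vanishes nowhere. Every closed hypersurface has a point of nonzero Gauss curvature. So the best $L^2$ error over $\mathcal R_N$ is of exact order $N^{-(k+1/2)/(d-1)}$, and sigmoid networks attain it. For the indicator function of a smooth domain compactly contained in $\Omega$, the order is $N^{-1/(2(d-1))}$, and ReLU networks attain it as well.

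\subsection{Example 3: one more neuron}
If $\Gamma$ is regular, then \eqref{split} reads $u/\zeta=F^0+(a\varrho)_+^2$, where $F^0$ and $a\varrho$ are smooth. Smooth functions are piecewise smooth of every order. By Theorem \ref{thm:up}, for every $M$ they can be approximated within $C_MN^{-M}$ in $C^1(\overline\Omega)$ by sigmoid networks $U_1,U_2\in\Sigma_N(\sigma)$. Consequently
\[
\big\|u-\big(U_1+(U_2)_+^2\big)\zeta\big\|_{H^1(\Omega)}\le C_MN^{-M}.
\]
A single $\mathrm{ReLU}^2$ neuron in a second hidden layer therefore turns the rate \eqref{rate} into one that is faster than every power of $N$.

\section{Conclusion}
For a nondegenerate obstacle problem with a regular free boundary, the optimal $H^1$ rate of two-layer networks is exactly $N^{-3/(2(d-1))}$, and the penalty method attains it with $\vep=N^{-2/(d-1)}$. For general free boundaries and the best activation, the same rate is always attained and is optimal for generic data. For $d\ge3$, no active obstacle allows an exponent above $3/(d-2)$.

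Three questions are not settled here. We do not know whether every free boundary has a curved point, which would make the exact order hold for all nondegenerate data. The upper bounds for ReLU powers and the sigmoid assume that there are no singular points. The exact rate of Method 1 with $\mathrm{ReLU}^2$ is not determined. In addition, the upper bounds concern near-minimizers of the energy and do not say that gradient descent finds them. The lower bounds apply to every training algorithm.

\end{document}
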